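# Sharp Slowdown Exponents for Scale-Time Equivalence in Lipschitz Models with Few Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a small model trained for a long time reproduce the training of a large one? Boopathy and Fiete proved such a scale-time equivalence for random linear models whose parameter count $p$ exceeds the dimension $r$ on which the loss depends. We determine its cost when $p<r$, over all randomized, 1-Lipschitz, $C^2$ models trained by gradient flow. On any given loss with a bounded, Lipschitz gradient, the small model must, with high probability, follow one time unit of the large model's trajectory to within $\epsilon$. It may run slower by a factor $S$. For fixed $p<r$ and $\epsilon\to0$, there are three regimes. With one parameter, no slowdown suffices. With two, the optimal slowdown is $\exp(\epsilon^{-1/2+o(1)})$. With three or more, it is $\epsilon^{-2(r-p)/(p-1)+o(1)}$. The lower bounds cover every model in this class. The matching models are built for the purpose, and their second derivatives are not controlled.

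## 1 Introduction

If training time could replace model size, small models could stand in for large ones. Boopathy and Fiete (2024) gave this idea a precise form. They showed that a random $p$-dimensional linear subspace of a large model follows a trajectory that depends, up to a small error, only on the product of $p$ and training time.

Their theorem assumes that $p$ exceeds the number $r$ of directions that affect the loss. The small model can then already represent everything the large one can. The harder case is $p<r$. A linear model fails there, since it cannot leave its subspace. A nonlinear model can fold a few parameters through many output dimensions, so it might succeed if given enough time.

We determine how much time is needed. All results concern gradient flow on Lipschitz models, one time unit of the large model's training, and fixed $p<r$ as the error $\epsilon$ tends to zero. Our contributions are:

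- For $p\ge3$, the optimal slowdown is $\epsilon^{-2(r-p)/(p-1)}$, up to a subpolynomial factor.
- For $p=2$, equivalence is possible, but the logarithm of the optimal slowdown is $\epsilon^{-1/2}$, up to logarithmic factors. A third parameter therefore gives a superpolynomial speedup.
- For $p=1$, equivalence is impossible.

## 2 Related work

### 2.1 Training with few parameters

Random subspace training goes back to Li et al. (2018). The closest result for $p<r$ is due to Yarotsky (2024). For any distribution of targets in $\mathbb R^r$, he constructs a smooth two-parameter model whose gradient flow on the square loss learns the target with probability arbitrarily close to one. He also shows that one parameter is not enough. We borrow his use of one parameter as a clock while another separates cases, and his monotonicity argument for $p=1$.

His theorem concerns the limit of training and gives no time bound. We reproduce the path and its timing for general losses, and determine the cost.

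### 2.2 Embeddings and space-filling maps

Hölder maps from a $p$-cube onto an $r$-cube exist with the optimal exponent $p/r$ (Badger and Palmer, 2026; Shchepin, 2026). They describe the cost of reaching every output. Following paths is closer to the thick embeddings of Kolmogorov and Barzdin (1967) and Gromov and Guth (2012), where slicing by hyperplanes produces the denominator $p-1$. Our polynomial lower bound iterates this slicing idea along a random trajectory. Our layout is a multiscale construction in the spirit of Wenger and Young (2018).

For $p=2$ we use planar separators (Lipton and Tarjan, 1979; Thorup, 2004). We also use the idea that integrals of a vector field give an ODE solver one more order of accuracy than point values (Kacewicz, 1984).

## 3 Scale-time equivalence with few parameters

### 3.1 Lipschitz models

Let $\mathcal L$ be the class of losses $L:\mathbb R^r\to\mathbb R$ whose gradient is 1-Lipschitz and has norm at most 1. The large model follows

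$$\dot A_\tau=-\nabla L(A_\tau),\qquad A_0=0.$$

This is the reference flow of Boopathy and Fiete with unit learning rate and an orthonormal projection.

A *model* is a 1-Lipschitz $C^2$ map $\phi:\mathbb R^p\to\mathbb R^r$. It is trained by

$$\dot\theta_t=-\nabla(L\circ\phi)(\theta_t),\qquad\theta_0=0,\qquad\alpha_t=\phi(\theta_t).$$

A run *succeeds with slowdown $S$* if

$$\sup_{0\le\tau\le1}|\alpha_{S\tau}-A_\tau|\le\epsilon. \tag{1}$$

As in the random subspace setting, the model may be random but does not depend on the loss. Fix $\delta\in(0,1/2]$. Let $S_p(\epsilon)$ be the infimum of those $S$ for which some random model succeeds on each $L\in\mathcal L$ with probability at least $1-\delta$.

The Lipschitz bound fixes the unit of time. If a $B$-Lipschitz map $\phi$ has slowdown $S$, then $\phi(\cdot/B)$ is a model with slowdown $B^2S$. For $p\ge r$, a coordinate projection has slowdown 1 and no error.

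### 3.2 The optimal slowdown

**Theorem 1.** *Fix $1\le p<r$ and $\delta\in(0,1/2]$. There are $c,C>0$, depending only on $p,r,\delta$, such that the following hold for all sufficiently small $\epsilon$.*

*(a) If $p=1$, then $S_p(\epsilon)=\infty$.*

*(b) If $p=2$, then*
$$\frac{c\,\epsilon^{-1/2}}{\log^3(1/\epsilon)}\le\log S_p(\epsilon)\le C\epsilon^{-1/2}\log(1/\epsilon).$$

*(c) If $p\ge3$, then*
$$c\,\epsilon^{-2(r-p)/(p-1)}\le S_p(\epsilon)\le\epsilon^{-2(r-p)/(p-1)}\,e^{C\sqrt{\log(1/\epsilon)}}.$$

Appendix A proves the lower bounds and Appendix B the upper bounds.

Read as a scaling law, the theorem says that the best error at slowdown $S$ is $S^{-(p-1)/(2(r-p))+o(1)}$ for $p\ge3$, and $(\log S)^{-2+o(1)}$ for $p=2$. When $3\le p\ll r$, size and time therefore combine roughly through $(p-1)\log S$. Halving $p-1$ roughly squares the slowdown.

## 4 Where the three regimes come from

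### 4.1 Following a path costs more than reaching its end

Gradient flow cannot travel far. On a successful run with $\epsilon\le1/2$, Cauchy–Schwarz gives, for $t\le S$,

$$|\theta_t|^2\le t\int_0^t|\dot\theta|^2=t\,\bigl(L(\alpha_0)-L(\alpha_t)\bigr)\le2S. \tag{2}$$

This ball has about $(\sqrt S/\epsilon)^p$ cells of size $\epsilon$, and they must supply about $\epsilon^{-r}$ outputs. Counting thus suggests the exponent $2(r-p)/p$.

The true exponent is larger because trajectories must also cross hypersurfaces. A cross-section of parameter space has about $(\sqrt S/\epsilon)^{p-1}$ cells, and it must carry about $\epsilon^{-(r-1)}$ distinct outputs.

### 4.2 The plane traps trajectories

For $p=2$, a few paths assembled from training trajectories cut the usable part of parameter space in half. Their images are curves in $\mathbb R^r$, which a random target trajectory usually misses when $r\ge3$. The parameters are then trapped on one side. This halving can be repeated almost $\epsilon^{-1/2}$ times.

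### 4.3 Gradient flow can run an ODE solver

For the upper bounds, we draw a network of thin tubes in parameter space. Gradient flow moves along the tubes. At each junction, a slightly tilted saddle selects an exit according to the sign of a directional derivative of the loss. These signs drive an ODE solver, and the lengths of the tubes set the timing. The slowdown is determined by how tightly the network can be packed.

## 5 Discussion

Scale-time equivalence extends down to two parameters, and Theorem 1 gives the exponent of its cost for every $p<r$. No choice of architecture or randomization within the class can improve these exponents.

The result has limits. The matching models have very fine structure, so we make no claim about practical step sizes or noisy gradients. The hard losses are not required to be convex. The lower bounds apply to longer horizons as well, but we prove the upper bounds only for $\tau\le1$. The optimal slowdown under a curvature bound on the model remains open.

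## References

- M. Badger and K. Palmer. Space-filling surfaces: sharp Hölder continuous parameterizations from squares to cubes. arXiv:2608.21246, 2026.
- A. Boopathy and I. Fiete. Unified neural network scaling laws and scale-time equivalence. arXiv:2409.05782, 2024.
- M. Gromov and L. Guth. Generalizations of the Kolmogorov–Barzdin embedding estimates. *Duke Math. J.*, 2012.
- B. Kacewicz. How to increase the order to get minimal-error algorithms for systems of ODE. *Numer. Math.*, 1984.
- A. Kolmogorov and Y. Barzdin. On the realization of networks in three-dimensional space. *Problemy Kibernetiki*, 1967.
- C. Li, H. Farkhoor, R. Liu and J. Yosinski. Measuring the intrinsic dimension of objective landscapes. *ICLR*, 2018.
- R. Lipton and R. Tarjan. A separator theorem for planar graphs. *SIAM J. Appl. Math.*, 1979.
- E. Shchepin. On surfaces, that fill the space. arXiv:2610.36766, 2026.
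- M. Thorup. Compact oracles for reachability and approximate distances in planar digraphs. *J. ACM*, 2004.
- S. Wenger and R. Young. Constructing Hölder maps to Carnot groups. arXiv:1810.02700, 2018.
- D. Yarotsky. Learnability of high-dimensional targets by two-parameter models and gradient flow. *NeurIPS*, 2024. arXiv:2402.17089.

## A Proof of the lower bounds

In both appendices, $c$ and $C$ denote positive constants that depend only on $p,r,\delta$ and may change between uses.

We choose a random loss. By averaging, it suffices to consider a fixed model that succeeds with probability at least $1/2$ over this loss.

### A.1 Hard losses

Write outputs as $(x,y)\in\mathbb R\times\mathbb R^{r-1}$. For a smooth curve $\gamma:\mathbb R\to\mathbb R^{r-1}$ with $\gamma(0)=0$, define

$$-2L_\gamma(x,y)=x+\int_0^x|\gamma'|^2+\sum_i\Bigl[\gamma_i\bigl(x+y_i-\gamma_i(x)\bigr)-\gamma_i(x)\Bigr].$$

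If $|\gamma'|$ and $|\gamma''|$ are at most a small constant, then $L_\gamma\in\mathcal L$. On the graph of $\gamma$ we have $-\nabla L_\gamma=\frac12(1,\gamma'(x))$. Hence $A_{2x}=(x,\gamma(x))$ for $0\le x\le1/2$. Write $\theta(x)=\theta_{2Sx}$.

We use random curves

$$\gamma=\sum_{I\in\mathcal I}h_I\,\xi_I\,\beta_I.$$

Here $\mathcal I$ is a finite family of subintervals of $[0,1/2]$, each of length at least $8\epsilon$, and $h_I>0$. The $\xi_I$ are independent and uniform in the unit ball of $\mathbb R^{r-1}$. The function $\beta_I$ is a fixed smooth step rescaled to $I$. It is 0 to the left of the midpoint of $I$ and 1 to the right of $I$.

Let $\mathcal F_x$ be generated by the $\xi_I$ with $\min I<x$. It determines $\gamma$ up to $x+4\epsilon$, and therefore determines the loss near the closed $\epsilon$-tube around the trajectory up to $x$. By uniqueness of ODE solutions, it determines whether the error has stayed at most $\epsilon$ up to $x$. On that event it also determines $\theta$ up to $x$.

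If $I\in\mathcal I$ lies in $[x,x']$, and $x'$ and $y$ are $\mathcal F_x$-measurable, then conditioning on everything except $\xi_I$ gives

$$\Pr\bigl(|\gamma(x')-y|\le\rho\mid\mathcal F_x\bigr)\le(\rho/h_I)^{r-1}. \tag{3}$$

### A.2 One parameter

Take the single interval $I=[0,1/4]$ with $h_I=c$. On each half-line of parameter space, consider the first point whose output has $x=3/8$, if there is one. A successful run passes through one of these two points. So $\gamma(3/8)$ lies within $2\epsilon$ of one of two fixed vectors. By (3), this has probability at most $C\epsilon^{r-1}<1/2$. This proves (a).

### A.3 Three or more parameters

Put $\rho_k=4^{-rk}\sqrt{2S}$, and let $K$ be the first index with $\rho_K<1/8$. We may assume $\rho_0\le\epsilon^{-r}$, since otherwise the bound holds. Then $2^K\le C\epsilon^{-1/2}$.

Let $x_k=(1-2^{-k})/4$. For $k<K$, use the interval $[x_k,x_{k+1}]$ with amplitude $c4^{-k}$. These choices meet the conditions of A.1.

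Let $E_k$ be the event that the run succeeds and $|\theta(x)-\theta(x_k)|\le\rho_k$ for all $x\in[x_k,1/2]$. By (2), $E_0$ is the event of success. The event $E_K$ is empty, because the output must still move by at least $1/4-2\epsilon$ after $x_K$.

Tile $\mathbb R^p$ by cubes of diameter $\rho_{k+1}$. On $E_k\setminus E_{k+1}$, the path meets a wall of this tiling at some $x\ge x_{k+1}$, within distance $\rho_k$ of $\theta(x_k)$. These parts of the walls are covered by $C(\rho_k/\epsilon)^{p-1}$ balls of radius $\epsilon$, chosen $\mathcal F_{x_k}$-measurably.

Suppose the center of one such ball has output $(x^*,y^*)$. If a successful run visits the ball after $x_{k+1}$, then

$$|\gamma(\max\{x^*,x_{k+1}\})-y^*|\le4\epsilon.$$

A union bound and (3) give

$$\Pr(E_k\setminus E_{k+1})\le C(\rho_k/\epsilon)^{p-1}(4^k\epsilon)^{r-1}\le C4^{-k}\rho_0^{p-1}\epsilon^{r-p}.$$

Summing over $k$ yields $1/2\le CS^{(p-1)/2}\epsilon^{r-p}$. This is the lower bound in (c).

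### A.4 Two parameters

We use the following separator lemma (Lipton and Tarjan, 1979, in the form given by Thorup, 2004). *In a connected planar graph with a rooted spanning tree and nonnegative vertex weights, there are three tree paths from the root whose removal leaves components that each have at most half the total weight.*

Let $\ell\in[\sqrt\epsilon,2\sqrt\epsilon)$ be a power of two, and put $J=\log_2(1/\epsilon)$. Let $\mathcal I$ consist of all dyadic subintervals of $[0,1/2]$ of length at least $\ell$, with $h_I=c\ell|I|/J$. Then $|\gamma'|\le\ell$, and $|\gamma''|$ is at most a small constant.

**A planar graph.** Consider the square grid $\epsilon\mathbb Z^2$. The *$i$-th piece* of a successful run is the set of corners of the closed squares met by $\theta([i\ell,(i+1)\ell])$. Each piece is connected in the grid, and consecutive pieces intersect. The image of an $i$-th piece lies in a box

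$$\{|x-i\ell|\le2\ell,\ |y-y^*|\le C\epsilon\}, \tag{4}$$

where $y^*$ is the point of $\epsilon\mathbb Z^{r-1}$ nearest to $\gamma(i\ell)$.

Let $\Gamma$ be the subgraph of the grid induced by all pieces of all successful runs. It is deterministic, connected and planar. By (2), it has $N\le C(1+S/\epsilon^2)$ vertices.

**A spanning tree with thin paths.** Color $\epsilon\mathbb Z^{r-1}$ periodically with $C$ colors, so that distinct points of one color give disjoint boxes (4). Give each piece the color of its point $y^*$.

Grow a tree from the origin in stages, ordered first by $i$ and then by color. At each stage, add the pieces with that index and color one at a time, using only edges within the piece. This is possible because each piece is connected and meets the existing tree.

A path from the root uses the stages in order. Its edges from one stage are consecutive, so they come from a chain of intersecting pieces of one color. These pieces share the same $y^*$. Hence the image of any root path is covered by at most $C$ boxes (4) for each $i$.

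**Repeated halving.** Let $m$ be a large integer. Put $n=\lfloor1/(2m\ell)\rfloor$ and $x_k=km\ell$ for $0\le k<n$. As long as the error has stayed at most $\epsilon$, define recursively:

- $v_k$, the grid point nearest to $\theta(x_k)$;
- $W_k$, the component of $v_k$ in $\Gamma\setminus\bigcup_{j<k}\Sigma_j$, or the empty set if $v_k$ is not in this graph;
- $\Sigma_k$, the union of three root paths given by the separator lemma for unit weights on $W_k$.

With fixed rules for breaking ties, these objects are $\mathcal F_{x_k}$-measurable.

Call $k$ *clean* if the run succeeds and none of its pieces of index at least $km$ meets $\bigcup_{j<k}\Sigma_j$. Suppose $k<k'$ are both clean. Then $W_{k'}$ is a nonempty connected subset of $W_k\setminus\Sigma_k$, so $|W_{k'}|\le|W_k|/2$. Thus at most $1+\log_2N$ indices are clean.

**Many indices are clean.** Suppose a successful run has a piece of index at least $km$ that meets $\Sigma_j$, where $j<k$. Then $|\gamma(i\ell)-y^*|\le C\epsilon$ for one of the boxes covering the image of $\Sigma_j$, with $i\ge km-3$.

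Put $a=i-jm\ge(k-j)m/2$. The interval $[x_j,i\ell]$ contains a member of $\mathcal I$ of length at least $a\ell/4$. Since $r\ge3$, (3) bounds the probability for this box by $(CJ/a)^2$. Therefore

$$\Pr(\text{success, and $k$ is not clean})\le\sum_{j<k}\ \sum_{a\ge(k-j)m/2}\frac{CJ^2}{a^2}\le\frac{CJ^3}{m}.$$

Choose $m$ of order $J^3$ so that this is at most $1/4$. The expected number of clean indices is then at least $n/4$. Hence $1+\log_2N\ge n/4$, which gives the lower bound in (b). ∎

## B Proof of the upper bounds

Write $G=-\nabla L$ and $g=|G(0)|$. We construct a model with error at most $C\Delta$, and take $\Delta=\epsilon/C$ at the end.

### B.1 Gradient flow can follow a circuit

A *circuit* is a finite directed acyclic graph, whose edges are intervals, with a continuous *clock* $s$ that increases along edges. The root has $s=0$ and two outgoing edges, which lead to disjoint *halves*. The leaves have a common clock value in $[4,5]$. Every other vertex is of one of two types:

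- A *switch* $o$ has one incoming edge, two outgoing edges marked $+$ and $-$, and a test vector $u_o\in\mathbb R^r$.
- A *merge* has two incoming edges and one outgoing edge.

A *route* is a path from the root to a leaf. Each point of the circuit carries an output $X\in\mathbb R^r$ and a *stretch* $\sigma>0$. Both are smooth functions of $s$ along routes, and $|X'|\le C$. Near a switch or merge, these functions are the same for all routes through it. Near the root, $\sigma$ is constant and $X=\pm su_0$ on the two halves, for a unit vector $u_0$.

A loss selects a route. It takes the half given by the sign of $\langle G(0),u_0\rangle$. At each switch it takes the edge given by the sign of $\langle G(X(o)),u_o\rangle$, with ties broken arbitrarily. The *ideal run* moves along this route according to

$$\dot s=H(s):=\frac{\langle G(X(s)),X'(s)\rangle}{\sigma(s)^2},\qquad s(0)=0. \tag{5}$$

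The loss is *$\mu$-decisive* if $|\langle G(0),u_0\rangle|\ge\mu$ and $|\langle G(X(o)),u_o\rangle|\ge\mu|G(X(o))|$ at every switch.

A *layout of speed $V\ge1$* is a continuous piecewise linear map $y$ from the circuit to $\mathbb R^{p-1}$ with $|y'|\le V$. We require that any two distinct points $o,o'$ of the same half with equal clocks satisfy

$$y(o)\ne y(o'),\qquad|X(o)-X(o')|\le|y(o)-y(o')|. \tag{6}$$

**Lemma 2.** *There are constants $B,C_*$, depending only on $p$, $r$ and the bound on $|X'|$, with the following property. Suppose a circuit has a layout of speed $V$, and $\sigma\ge C_*V$. For all $\mu,\eta,S>0$, there is a smooth $B$-Lipschitz map $\phi:\mathbb R^p\to\mathbb R^r$ with $\phi(0)=0$ such that*
$$\sup_{t\le S}|\alpha_t-X(s(t))|\le\eta$$
*for every $\mu$-decisive $L\in\mathcal L$ whose ideal run has $s(S)\le3$.*

*Proof.* **Embedding the circuit.** For this step, give the clock the sign of its half, and regard the two root edges as one edge. Then $Y=(Vs,y)$ embeds the circuit in $\mathbb R^p$.

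The output is a $C$-Lipschitz function of position. For two points of one half, move one of them along a route until their clocks agree, and apply (6). For points of opposite halves, use $|X|\le C|s|$.

By compactness, two sufficiently close points lie on one edge or near one vertex, and so satisfy $|X(o)-X(o')|\le C|s(o)-s(o')|$. Therefore $X$ remains $C$-Lipschitz under any sufficiently small displacement of the embedding that keeps the clock a $C$-Lipschitz function of position. We make two such changes.

First, round the corners of the edges and give each vertex the shape of a T. The two edges on the same side of a vertex have distinct slopes $y'_+$ and $y'_-$. Let $e$ be the unit vector along their difference. In a tiny neighborhood, interpolate these slopes to $\pm Ve$, and the slope of the third edge to zero. The two edges stay disjoint, since their difference remains a nonzero multiple of $e$.

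Replace the center of this symmetric Y by a smaller copy of one fixed picture, in which these two edges lie on opposite rays and the third is perpendicular to them. The speed $|Y'|$ now lies between $cV$ and $C_*V$, which defines $C_*$. Reparametrize inside each T so that the speed equals $\sigma$ very near the vertex and stays between $cV$ and $\sigma$.

Second, lengthen the edges by the one-dimensional Nash–Kuiper construction. Cut the rest of each edge into short arcs. To each arc add a normal bump of fixed shape, supported in its interior. Choose its height so that the length of the arc becomes $\int\sigma\,ds$, and reparametrize to speed $\sigma$.

The heights tend to zero with the lengths of the arcs. So the new edges are disjoint normal graphs over the old ones, and projection to the old edge is locally 2-Lipschitz. Before reparametrization their speed is at most $C\sigma$, so the new clock is a $C$-Lipschitz function of the old clock of the projection.

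We now have an embedding with smooth edges of speed $\sigma$, on which $X$ is $C$-Lipschitz. Translate the root to the origin.

**Tubes.** Let $\lambda$ be small. On the tube of radius $\lambda$ around an edge, away from the vertices, put $\phi=X(\hat s)$. Here $\hat s(\theta)$ is the clock of the nearest point of the edge. The vector $\nabla\hat s$ is parallel to the tangent at that point and has length $(1+O(\lambda))/\sigma$. Gradient flow therefore preserves the distance to the edge, and

$$\frac{d\hat s}{dt}=(1+O(\lambda))H(\hat s). \tag{7}$$

**Junctions.** Near a vertex $o$, write $\theta=Y(o)+\lambda(x_1,x_2,x_\perp)$. Incoming edges lie on the $x_1$-axis. Outgoing edges lie on the $x_2$-axis, with the $+$ edge, or the only edge, on the positive side. Let $\bar X$ be the output as a function of signed arclength from $o$. At a merge, set $u_o=\bar X'(0)$.

Fix smooth even functions $\chi$ and $\omega$. The cutoff $\chi$ is 1 on $[-1,1]$, vanishes outside $(-2,2)$, and is nonincreasing on $[0,\infty)$. The function $\omega(t)$ equals $t^2$ near zero, equals $|t|$ for $|t|\ge1$, and has $\omega'>0$ on $(0,\infty)$. On the box $|x_1|,|x_2|\le4$, $|x_\perp|\le1$, put

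$$\phi=\bar X(\lambda\psi_0)+\lambda\kappa\psi_1u_o,$$
$$\psi_0=\chi(x_1)\omega(x_2)-\chi(x_2)\omega(x_1),\qquad\psi_1=x_2\chi(x_1)\chi(x_2).$$

The tilt $\kappa>0$ depends on $o$ and satisfies $\kappa|u_o|\le1$. On the parts of the tubes where $|x_1|\ge2$ or $|x_2|\ge2$, this agrees with the tube formula.

In time units of $\lambda$, the flow is $\dot x=P\nabla\psi_0+\kappa Q\nabla\psi_1$, where $P=\langle G,\bar X'\rangle$ and $Q=\langle G,u_o\rangle$. In particular, $x_\perp$ is constant.

Below, $c'$ and $C'$ may depend on the circuit, $\mu$ and $S$, but not on $L$, $\lambda$ or the tilts. The function $H$ is $C'$-Lipschitz, and $H(0)\ge c'$. By (7), it decays at most exponentially in time along tubes. It changes by $O(\lambda)$ across a junction. For small $\lambda$, we thus have $H\ge c'$ up to time $S$, as long as the flow follows the selected route. By decisiveness, throughout each junction reached, $P$ and $|Q|$ lie in $[c',C']$ and $Q$ has the sign of the selected edge.

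**Passing a junction.** By symmetry, suppose $Q>0$. Let the flow enter at $|x_1|=3$ with $|(x_2,x_\perp)|\le\rho$, where $\rho$ is a sufficiently small multiple of $\kappa$. While $|x_2|\le1$,

$$\dot x_1=-P\bigl(\omega'(x_1)-\chi'(x_1)\omega(x_2)\bigr)+\kappa Qx_2\chi'(x_1),$$
$$\dot x_2=\chi(x_1)\bigl(P\omega'(x_2)+\kappa Q\bigr).$$

For small $\kappa$, the first equation gives $\frac d{dt}|x_1|\le-c'|x_1|$. The second gives $0\le\dot x_2\le C'(|x_2|+\kappa)$, with $\dot x_2\ge c'\kappa$ once $|x_1|\le1$. So $x_2$ reaches 1 after a time between $c'\log(1/\kappa)$ and $C'/\kappa$. At that moment $|x_1|\le3\kappa^{c'}$. Afterwards $|x_1|$ does not increase, and $\dot x_2\ge P-C'\kappa\ge c'$.

The flow therefore exits along the selected edge, as close to its axis as we wish. Choose the tilts in decreasing order of clock, so that each exit offset is below $1/2$ and below the entry tolerance $\rho$ of the next vertex. These choices do not depend on $\lambda$.

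By induction along the route, the flow makes every selected turn. As $\lambda\to0$, the total time and the total clock change inside junctions tend to zero, uniformly in $L$. Equation (7) and Grönwall's inequality then give error at most $\eta$.

**Extension.** On the union of tubes and boxes, $\phi$ is $C$-Lipschitz. For points less than $\lambda$ apart, this follows from the local formulas. For other pairs, each point is within $C\lambda$ of a circuit point whose output differs from its own by at most $C\lambda$.

Extend $\phi$ to $\mathbb R^p$ by Kirszbraun's theorem. The runs above stay in a compact subset of the interior of the original domain. Use a cutoff to keep $\phi$ unchanged near this subset and replace it by a sufficiently fine mollification elsewhere. The result is smooth and $B$-Lipschitz. ∎

### B.2 A circuit that follows the large model

**Blocks and readings.** Put $s_j=j\Delta$ if $p\ge3$, and $s_j=j^2\Delta$ if $p=2$. Block $j$ is the clock interval $[s_j,s_{j+1}]$, of length $\ell_j$.

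Given a unit vector $v$, let $e_1,\dots,e_{r-1}$ be an orthonormal basis of $v^\perp$, and write $F=G/\langle v,G\rangle$. To take a *reading* on block $j$, divide the block into intervals of length $\Delta$. Inside the first half of each interval, test all vectors

$$e_i-tv+\xi,\qquad1\le i<r,\quad t\in\Delta\mathbb Z\cap[-C,C].$$

Here $|\xi|\le\Delta$ is a perturbation chosen below. Let $n_i$ be the sum of the signs obtained for coordinate $i$ over the block. The reading is

$$f_j=v+\frac{\Delta^2}{2\ell_j}\sum_in_ie_i.$$

It is always bounded by $C$. Suppose that along the block $\langle v,G\rangle\ge cg$, and the coordinates of $F$ lie in the tested range. A test then returns the sign of $\langle F,e_i\rangle-t+O(\Delta)$, and $F(X)$ varies by at most $C\Delta/g$ on each interval. Counting thresholds gives

$$\Bigl|f_j-\frac1{\ell_j}\int_{s_j}^{s_{j+1}}F(X)\,ds\Bigr|\le C\Delta/g. \tag{8}$$

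**Wiring.** For $p\ge3$, arrange the tests in a full binary tree.

For $p=2$, use one Galton board per block. Its lanes are indexed by the running sum of the signs, and branches with equal sums merge. Choose an integer $b\le C\Delta^{-2}$ larger than twice every possible $|n_i|$. Repeat each test for coordinate $i$ exactly $b^{i-1}$ times, within a clock interval of length at most $\nu$. If the repetitions agree, the exit has index $\sum_ib^{i-1}n_i$, which determines every $n_i$. Assign zero totals to any other exit.

Each board is planar and has at most $\Delta^{-C}$ exits. Each exit starts its own board for the next block.

**Outputs.** Let $u=\pm u_0$ according to the half. On block 0, take a reading with $u$ in place of $v$. Let $v$ be the point nearest to its direction in a fixed finite $0.05$-net of the sphere. Use this $v$ for all later readings, and redefine $f_0=f_1$. Set

$$\zeta_j=s_ju\quad(j\le4),\qquad\zeta_{j+3}=\sum_{i<j}\ell_if_i+(s_{j+3}-s_j)f_{j-1}\quad(j\ge2). \tag{9}$$

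Thus $\zeta_{j+3}$ is known at clock $s_j$. For $j\ge2$,

$$\zeta_{j+4}-\zeta_{j+3}=\ell_{j+3}f_j+(s_{j+3}-s_j)(f_j-f_{j-1}). \tag{10}$$

If $p\ge3$ and $j\ge5$, obtain $z_j$ by rounding the $v^\perp$ component of $\zeta_j$ to a cubic lattice of mesh $c\Delta$, with error at most $\Delta/4$. Otherwise put $z_j=\zeta_j$.

Interpolate the $\zeta_j$ and the $z_j$ linearly at the clocks $s_j$, and extend by $su$ for $s<0$. Convolve with an even smooth probability density supported in $(-\Delta,\Delta)$. Call the resulting curves $\zeta$ and $X$.

On block $j$, the output $X$ depends only on $z_{j-1},\dots,z_{j+2}$, so it is unaffected by the tests of that block. The same holds for $\zeta$. On every route, $|X'|\le C$ and $|X'-\zeta'|\le1/2$. For $s\ge s_6$ we have $\langle v,X\rangle=\langle v,\zeta\rangle=s$. Hence $|\zeta'|\ge1$ and $\langle\zeta',X'\rangle\ge1/2$ there. Define

$$\sigma^2=S\quad(s\le s_6),\qquad\sigma^2=S\langle\zeta',X'\rangle\quad(s\ge s_7),$$

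with a smooth convex interpolation in between. This is a circuit with $S/2\le\sigma^2\le CS$.

**Randomization.** Choose $u_0$ uniformly from $\lceil2r/\delta\rceil$ fixed unit vectors, any $r$ of which are linearly independent. By compactness, at most $r-1$ of them can have $|\langle G(0),u_0\rangle|<cg$.

Let $N$ be the number of switches. Choose $\xi$ uniformly from $\lceil2rN/\delta\rceil$ points of the ball of radius $\Delta$, no $r+1$ of which lie in an affine hyperplane. For some $\mu_0>0$, every slab of width $2\mu_0$ contains at most $r$ of these points.

The outputs at the switches do not depend on $\xi$. So for each loss, with probability at least $1-\delta$,

$$|\langle G(0),u_0\rangle|\ge cg,\qquad|\langle G(X(o)),u_o\rangle|\ge\mu_0|G(X(o))|\ \text{ at all switches}. \tag{11}$$

Neither $N$ nor $\mu_0$ depends on $\nu$. Take $\nu=c\mu_0\Delta$. Under (11), repeated tests then agree wherever $|G|\ge\Delta$.

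**Lemma 3.** *For small $\Delta$, if (11) holds, the ideal run satisfies $s(S)\le3$ and $|X(s(S\tau))-A_\tau|\le C\Delta$ for all $\tau\le1$.*

*Proof.* Equation (5) gives $|\dot s|\le C(g+s)/S$, so $s(S)\le Cg$. Also $|A_\tau|\le2g$ for $\tau\le1$. This proves the lemma when $g\le C_1\Delta$, for any fixed $C_1$. Assume now that $g>C_1\Delta$, with $C_1$ large. The constants below do not depend on $C_1$.

**The true path.** By (8) and (11), the first reading gives a vector $v$ within angle $0.1$ of $G(0)$. Along the reference flow, $|\frac d{d\tau}G(A_\tau)|\le|G(A_\tau)|$. So for $\tau\le1.2$, the vector $G(A_\tau)$ has norm in $[g/4,4g]$ and makes an angle of at most $1.3<\pi/2$ with $v$.

Let $U$ be the $cg$-neighborhood of this path. On $U$ we have $\langle v,G\rangle\ge cg$ and $|F|\le5$, and $F$ is $C/g$-Lipschitz. Write the path as $a(s)=A_{\tau(s)}$, where $s=\langle v,a(s)\rangle$. Then

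$$a'=F(a),\qquad\tau'=1/\langle v,G(a)\rangle$$

on an interval $[0,\bar s]$ with $\tau(\bar s)=1.2$ and $\bar s\le3g$.

**Position.** In both block schedules, $\ell_j^2\le C\Delta g$ on this interval. While $X$ stays in $U$, (8) and (10) give

$$|\zeta'-F(X)|\le C\ell_j/g\qquad\text{on block }j\ge6. \tag{12}$$

In (9), the reading errors add up to at most $C\Delta\bar s/g$. The extrapolation error is at most $C\ell_j^2/g$, as is the interpolation error. The initial blocks, rounding and smoothing contribute $C\Delta$. Hence $|X(s)-\int_0^sF(X)|\le C\Delta$. By Grönwall's inequality,

$$|X-a|+|\zeta-a|\le C\Delta. \tag{13}$$

For large $C_1$, this keeps $X$ inside $U$ on all of $[0,\bar s]$.

**Timing.** Let $S\tilde\tau(s)$ be the time at which the ideal run reaches clock $s$. For $s\le s_7$, the vector $X'$ is a convex combination of three kinds of slope:

- the initial direction $u$;
- the transition slope $(s_5f_1-s_4u)/\ell_4$, with a rounding error of at most $1/4$;
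- slopes $F(0)+O(\Delta/g)$, with a rounding error of at most $1/2$.

We have $f_1=F(0)+O(\Delta/g)$ and $|F(0)|\ge1$. So each of these slopes has inner product at least $cg$ with $G(X)$. Thus $\tilde\tau(s_7)\le C\Delta/g$, and the same bound holds for $\tau(s_7)$.

For $s\ge s_7$, (12) and (13) give $\langle a',X'\rangle\ge1/4$ and

$$|\zeta'-a'|\,|X'-a'|\le C\Delta/g.$$

Indeed, for $p\ge3$ the first factor is $O(\Delta/g)$. For $p=2$ both factors are $O(\sqrt{\Delta/g})$. From (5) and (13),

$$\tilde\tau'=\tau'\,\frac{\langle\zeta',X'\rangle}{\langle a',X'\rangle}+O(\Delta/g^2)=\tau'+\langle\zeta'-a',w\rangle+O(\Delta/g^2),$$

where $w=\tau'a'/|a'|^2$. The function $w$ is bounded by $C/g$ and is $C/g^2$-Lipschitz. Integration by parts, together with (13), gives $|\tilde\tau-\tau|\le C\Delta/g$ on $[0,\bar s]$.

In particular $\tilde\tau(\bar s)>1$, so $s(S)\le\bar s\le3$. Since $|\dot A|\le4g$, the timing error changes the output by at most $C\Delta$. ∎

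### B.3 Layout for two parameters

There are $O(\Delta^{-1/2})$ blocks. The tree of boards therefore has at most $N_*=\exp(C\Delta^{-1/2}\log(1/\Delta))$ final exits.

In each half, give the final exits consecutive intervals of the $y$-axis, in planar order. Let their common length be a constant larger than twice the diameter of the set of outputs. Give each board the union of the intervals of its descendants. Draw the board in a very thin strip at the center of this union. During the last $\Delta/2$ of the block, move its exits linearly to the centers of their own intervals.

Lanes of one board have equal outputs throughout the block. Lanes of different boards are farther apart than any two outputs. So (6) holds. Thin enough strips make the slopes inside the boards at most 1. The speed is therefore

$$V\le CN_*/\Delta\le\exp\bigl(C\Delta^{-1/2}\log(1/\Delta)\bigr). \tag{14}$$

### B.4 Layout for three or more parameters

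Put $q=p-1\ge2$, and fix one half of the circuit, which is a tree. A star denotes a value on a second route. The next lemma separates routes with different labels, while increasing their speed by a factor that does not depend on the number of labels.

**Lemma 4.** *There is $C_0=C_0(q)\ge1$ with the following property. Let $y$ map the tree to $\mathbb R^q$, vanish at the root, and be $V$-Lipschitz along routes. Let $M\ge2$ be an integer, let $w>0$, and let $h\ge M^{q+1}w/V$. Give each point of clock $jh$ a label $c_j\in(\mathbb Z/M)^q$, and put $c_{-1}=0$.*

*Then there is a piecewise linear map $\tilde y$ on the tree that vanishes at the root, has speed at most $C_0V$, and satisfies $|\tilde y-y|\le C_0Mw$. Moreover, for $s\in[jh,(j+1)h]$,*
$$|\tilde y(s)-\tilde y^*(s)|<w/2\quad\Longrightarrow\quad\{c_{j-1},c_j\}\cap\{c^*_{j-1},c^*_j\}\ne\varnothing.$$

*Proof.* Rescale space so that $w=1$. For each $b\in\mathbb Z^q$, fix a polygonal path from 0 to $b$ of length at most $C(|b|+1)$ that stays at distance at least $1/2$ from all other lattice points. Since $q\ge2$, one can go to $(\frac12,\dots,\frac12)$, travel parallel to the axes, and then step to $b$.

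A *move by $b$* occupies a clock interval common to all routes. During it, each route either rests at a lattice point or follows a translate of this path, on a common schedule. If two routes come closer than $1/2$, then a starting or ending point of one is a starting or ending point of the other.

Divide each period $[jh,(j+1)h]$ into at least $M^q$ rounds, each of duration between $M/V$ and $2M/V$. Assign a vector $b\in\{0,\dots,M-1\}^q$ to each round, so that every such vector occurs. A round consists of the move by $b$, followed by the moves by $Mz$ for all $z\in\{-4,\dots,4\}^q$, all of equal duration.

A route takes the first move exactly when this changes its residue modulo $M$ from $c_{j-1}$ to $c_j$. It then takes one move by $Mz$ that brings it within $M/2$, in the maximum norm, of the value of $y$ at the start of the round. Such a $z$ exists: inductively, the discrepancy is at most $5M/2$ at the start of a round, and at most $7M/2$ after the first move.

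All decisions depend only on the past, so $\tilde y$ is well defined on the tree. Each round has a bounded number of moves, each of length $O(M)$. This gives the speed and distance bounds. Throughout period $j$, a route's residue between moves is $c_{j-1}$ or $c_j$. This gives the last claim. ∎

**Separating one scale at a time.** Fix an integer $m\ge2$, and set

$$K=\lceil\log_m(1/\Delta)\rceil,\quad h_k=\Delta m^{K-k},\quad M=\lceil Cm^{(r-1)/q}\rceil,\quad w_k=(8C_0M)^{-k}.$$

Start with $y_0=0$ and the speed bound $V_0=M^{q+1}$. For $1\le k\le K$, we obtain $y_k$ from $y_{k-1}$ by Lemma 4, with parameters $w_k$ and $h_k$. The lemma applies because $h_k\ge m^{-k}\ge w_k$. It gives speed at most $C_0^kV_0$ and $|y_k-y_{k-1}|\le w_{k-1}/8$. We choose the labels to ensure

$$|y_k(s)-y_k^*(s)|<w_k/2\quad\Longrightarrow\quad|X(s)-X^*(s)|\le Dh_k, \tag{15}$$

where $D$ does not depend on $k$, $m$ or $\Delta$. For $k=0$, this holds because outputs are bounded.

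At any fixed clock $s$, all outputs lie within $C\Delta$ of one of boundedly many hyperplanes $\langle v,\cdot\rangle=s$. Consider the grid cubes of side $h_k$ that contain an output at clock $jh_k$. Each has at most $C(Dm)^{r-1}$ others within distance $(Dm+C)h_k$. Color the cubes greedily so that such neighbors differ. Let $c_j$ encode the color and the parity of $j$ as a nonzero residue. There are enough residues if the constant in $M$ is large in terms of $D$.

Suppose the left side of (15) holds during period $j$. Then it also holds at level $k-1$. So the two outputs are within $(Dm+C)h_k$ of each other during periods $j-1$ and $j$.

By Lemma 4, the routes share a label. If $j\ge1$, parity forces this label to have the same index on both routes. Their outputs at that clock then lie in the same cube. If $j=0$, their outputs agree at clock zero. In both cases $|X(s)-X^*(s)|\le Ch_k$, with $C$ independent of $D$. Taking $D$ large proves (15).

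**The last scale.** Apply Lemma 4 once more, with spacing $w_{K+1}$ and period $\Delta$. This time, color the tuples $(z_{j-1},\dots,z_{j+3})$, which are known at clock $j\Delta$, and again record parity. Their entries lie in boundedly many lattices of mesh $c\Delta$. So boundedly many colors distinguish all tuples within $C\Delta$ of each other.

The tuples of index $j-1$ and $j$ each determine $X$ on block $j$, and all routes agree on block 0. The preceding argument now shows that $y=y_{K+1}$ satisfies

$$|y(s)-y^*(s)|<w_{K+1}/2\quad\Longrightarrow\quad X(s)=X^*(s). \tag{16}$$

**Rescaling.** For every $k$, we have $|y-y_k|\le w_k/6$. Suppose $X(s)\ne X^*(s)$. By (16), there is a least $k\in\{0,\dots,K\}$ with $|y-y^*|\ge w_{k+1}/6$ at clock $s$. Then (15) applies at level $k$. Since $h_k/w_{k+1}$ increases with $k$,

$$|X-X^*|\le Dh_k\le\frac{6D\Delta}{w_{K+1}}\,|y-y^*|.$$

Multiply $y$ by $12D\Delta/w_{K+1}$. The inequality in (6) now holds with a factor of two to spare, and points with different outputs are uniformly separated.

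Subdivide the edges at common clock values, and perturb the values of $y$ slightly and generically. Since $q\ge2$, distinct points of equal clock become distinct. This gives a layout of speed

$$V\le C\Delta\,(8C_0^2M)^{K+1}M^{q+1}\le\Delta^{-(r-p)/(p-1)}\,C^Km^C.$$

Choosing $m=\lceil e^{\sqrt{\log(1/\Delta)}}\rceil$ yields

$$V\le\Delta^{-(r-p)/(p-1)}\,e^{C\sqrt{\log(1/\Delta)}}. \tag{17}$$

### B.5 Completing the proof

Let $V$ be the bound in (14) or (17). The outputs and layouts do not depend on $S$, so we may take $S=2C_*^2V^2$. Then $\sigma\ge C_*V$.

Put $g_0=\Delta e^{-B^2S}$. For each of the finitely many pairs $(u_0,\xi)$, apply Lemma 2 with $\eta=\Delta$ and $\mu=\min\{\mu_0,cg_0\}$. This defines a random smooth $B$-Lipschitz map that does not depend on the loss.

If $g\ge g_0$, then (11) holds with probability at least $1-\delta$ and makes the loss $\mu$-decisive. Lemmas 2 and 3 bound the error in (1) by $C\Delta$.

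If $g<g_0$, then $|\dot\alpha|\le B^2(g+|\alpha|)$ gives $|\alpha_t|\le\Delta$ for $t\le S$. Since $|A_\tau|\le2g$, the error is again at most $C\Delta$.

Take $\Delta=\epsilon/C$ and replace $\phi$ by $\phi(\cdot/B)$. The result is a random model with slowdown $B^2S\le CV^2$. Equations (14) and (17) give the upper bounds in (b) and (c). ∎
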